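\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\TT}{\mathfrak{T}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Short Proofs of the Invariance of Observability for BSDEs and of
the Observability Criterion for Stochastic Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of two theorems of Guo, Yu and Zhang on
finite-dimensional linear stochastic systems with constant coefficients and
natural Brownian filtrations. The first says that the observability of the dual
backward stochastic differential equation (BSDE), and its optimal constant, are
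the same on all filtered probability spaces. We prove it by solving the BSDE
forward in time and testing on step processes. The second says that weak
observability, approximate null controllability with cost and feedback
stabilizability are equivalent. We prove it by separating two cones of
matrices, without using the first theorem. Neither proof restricts the sample
space.
\vskip 5pt
\noindent{\bf Keywords.} Backward stochastic differential equation, weak
observability, stochastic control system, stabilizability, theorem of
alternatives
\vskip 5pt
\noindent{\bf AMS subject classifications.} 93E03, 93B07, 93B05, 93D15
\end{abstract}

\section{Introduction}

This paper gives short proofs of both main theorems of Guo, Yu and Zhang
\cite{GYZ}. They concern a finite-dimensional linear stochastic control system
with constant coefficients, on a probability space filtered by the driving
Brownian motion. By the first, the observability inequality for the dual
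backward stochastic differential equation (BSDE) does not depend on that space.
By the second, a weak form of this inequality characterizes stabilizability, as
it does for deterministic systems \cite{TWX}.

The proof of invariance in \cite{GYZ} starts from special terminal values. It
represents the corresponding solutions through a parabolic system, with the help
of Malliavin calculus, compares their laws by the Yamada--Watanabe theorem, and
reaches general terminal values by three approximations. Guo and Yu \cite{GY}
recently gave another approach, for the inequality without error term but in
Hilbert spaces. They construct representatives of terminal values and of
progressively measurable processes on the canonical Wiener space, show that
stochastic integration is compatible with this transfer, and invoke uniqueness
for the transferred equation. Transfers of BSDEs between Wiener spaces also
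appear in \cite{GeY}.

For stabilizability, the argument of \cite{GYZ} shifts the observability
inequality to every interval $[kT,(k+1)T]$ by regular conditional probabilities.
It then constructs a control on each interval, concatenates these controls, and
obtains a feedback from the infinite-horizon linear-quadratic problem and its
Riccati equation. It was pointed out in \cite{GY} that the shift tacitly assumes
a Polish sample space. That paper supplies a new shift argument, by conditioning
on the canonical space.

Our proofs differ from these as follows. a) We describe a solution of the BSDE
by its initial value and its martingale integrand, instead of its terminal
value. The solution is then explicit, and the inequality only has to be tested
on step processes, for which it is visibly a statement about Wiener measure. No
general process or stochastic integral has to be transferred. b) One separation
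of convex cones gives either a stabilizing feedback or an initial state that no
control can shrink in mean square. In the second case an orthogonal projection
produces a dual solution with zero output that violates weak observability. No
time shift, conditioning, concatenation or Riccati equation occurs. We treat the
setting of \cite{GYZ} in full, but we do not reprove the Hilbert space and
time-shift results of \cite{GY}.

The ingredients are known, and our contribution is their use for these two
theorems. Reading the dual BSDE as a forward equation controlled by its
integrand is a device from the study of approximate controllability
\cite{BQT,Goreac}; see also \cite{Peng} and \cite[Lemma 9]{LW}. The matrix
inequality for stabilizability that we use, and the feedback read off from it,
come from \cite{ARZ,YZZ}, and the Lyapunov argument through a positive semigroup
is classical \cite{Damm}. Theorems of alternatives were applied to deterministic
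stabilizability in \cite{BV}. Closest to our separation step is that of L\"u and
Wang \cite[Lemma 10]{LW}, who obtain feedbacks with arbitrary decay rate from a
geometric controllability condition. Positive semidefinite matrices serve as
obstructions to stability and stabilizability in \cite{Sun,SYZ}.

Section \ref{sec2} lists the standard facts that we need, and Section \ref{sec3}
states the two theorems. They are proved, independently of each other, in
Sections \ref{sec4} and \ref{sec5}.

{\bf Notations.} A \emph{filtered probability space} $\TT$ consists of a
probability space, a $d$-dimensional standard Brownian motion
$w=(w^1,\dots,w^d)^\top$ on it, and the natural filtration
$\{\mathcal F_t\}_{t\ge0}$ of $w$, augmented by the null sets. The sample space
is arbitrary and may change with $\TT$. Expectation is denoted by $E$. We write
$L^2_{\mathcal F_T}(\Omega;\R^n)$ for the square integrable
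$\mathcal F_T$-measurable random vectors, and $L^2_\TT(0,T;\R^k)$ for the
progressively measurable processes with $E\int_0^T|\cdot|^2dt<\infty$. The norms
of both Hilbert spaces are denoted by $\|\cdot\|$. The space $\Sym^k$ of all real
symmetric $k\times k$ matrices carries the inner product $\tr(SS')$ and the
semidefinite order.

Matrices $A,C_i\in\R^{n\times n}$ and $B,D_i\in\R^{n\times m}$ ($1\le i\le d$)
are fixed throughout. The control system on $\TT$ is
\begin{equation}\label{sde}
dx=(Ax+Bu)\,dt+\sum_{i=1}^d(C_ix+D_iu)\,dw^i,\qquad x(0)=x_0\in\R^n,
\end{equation}
and its dual system on $[0,T]$, with output $z$, is
\begin{equation}\label{bsde}
\begin{cases}
dy=-\big(A^\top y+\sum_{i=1}^dC_i^\top Y_i\big)dt+\sum_{i=1}^dY_i\,dw^i,
\qquad y(T)=y_1,\\[2pt]
z=B^\top y+\sum_{i=1}^dD_i^\top Y_i .
\end{cases}
\end{equation}

\section{Preliminaries}\label{sec2}

\subsection{Well-posedness and step processes}

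We use the following textbook facts.
\begin{enumerate}
\item[(F1)] For $u\in L^2_\TT(0,T;\R^m)$, equation \eqref{sde} has a unique
continuous adapted solution $x(\cdot;u,x_0)$, and $E\sup_{t\le T}|x(t)|^2<\infty$.
The same holds for \eqref{sde} with a constant feedback $u=Fx$. For
$y_1\in L^2_{\mathcal F_T}(\Omega;\R^n)$, the BSDE in \eqref{bsde} has a unique
solution with $y$ continuous and adapted, $E\sup_{t\le T}|y(t)|^2<\infty$ and
$Y_i\in L^2_\TT(0,T;\R^n)$. See \cite[Theorems 3.2 and 4.2]{LZ}.
\item[(F2)] The step processes $\sum_{k=0}^{N-1}\zeta_k\mathbf 1_{(t_k,t_{k+1}]}$,
where $0=t_0<\dots<t_N=T$ and $\zeta_k$ is bounded and
$\mathcal F_{t_k}$-measurable, are dense in $L^2_\TT(0,T;\R^n)$. See
\cite[Section 3.2]{KS}.
\item[(F3)] For $t\le T$, a bounded $\mathcal F_t$-measurable random vector is
almost surely equal to $\varphi(w(\cdot\wedge t))$ for some bounded Borel function
$\varphi$ on $C([0,T];\R^d)$. This is the Doob--Dynkin lemma
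\cite[Chapter 1]{Kal}.
\end{enumerate}
We write $y(\cdot;y_1)$ and $z(\cdot;y_1)$ to display the terminal value. Since
$\mathcal F_0$ is trivial, $y(0;y_1)$ is a deterministic vector.

\subsection{Two consequences of It\^o's formula}

Put $J=(I\;\;0)$, $G_0=(A\;\;B)$ and $G_i=(C_i\;\;D_i)$, all in
$\R^{n\times(n+m)}$. Define the linear map $\Lambda:\Sym^{n+m}\to\Sym^n$ by
\[
\Lambda(W)=G_0WJ^\top+JWG_0^\top+\sum_{i=1}^dG_iWG_i^\top .
\]
Let $x=x(\cdot;u,x_0)$ and $v=\binom xu$. It\^o's formula, applied to $xx^\top$
and to $\langle x,y\rangle$, gives
\begin{align}
E[x(t)x(t)^\top]&=x_0x_0^\top+\int_0^t\Lambda\big(E[v(s)v(s)^\top]\big)\,ds,
\label{moment}\\
E\langle x(T),y_1\rangle&=\langle x_0,y(0;y_1)\rangle
+E\int_0^T\langle u(t),z(t;y_1)\rangle\,dt. \label{dual}
\end{align}
The stochastic integrals that arise have mean zero. Indeed, by (F1) and the
Cauchy--Schwarz inequality, the square roots of their quadratic variations are
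integrable.

\section{Control problem and main results}\label{sec3}

\subsection{Observability}

All definitions in this section are those of \cite{GYZ}.

\begin{definition}
Let $T>0$ and $\delta\in[0,1)$. System \eqref{bsde} is $\delta$-observable on
$[0,T]$ over $\TT$ if, for some $c>0$,
\begin{equation}\label{obs}
|y(0;y_1)|^2\le c\,\|z(\cdot;y_1)\|^2+\delta\|y_1\|^2
\qquad\mbox{for all } y_1\in L^2_{\mathcal F_T}(\Omega;\R^n).
\end{equation}
The infimum of the numbers $c\ge0$ satisfying \eqref{obs} is denoted by
$\mathcal O_{op}(\delta,T,\TT)$. The system is weakly observable over $\TT$ if it
is $\delta$-observable on $[0,T]$ for some $T>0$ and some $\delta\in(0,1)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.3]{GYZ}}]\label{thm1}
For $T>0$ and $\delta\in[0,1)$, the following are equivalent:
\begin{enumerate}
\item[$(i)$] System \eqref{bsde} is $\delta$-observable on $[0,T]$ over some $\TT$.
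\item[$(ii)$] System \eqref{bsde} is $\delta$-observable on $[0,T]$ over every $\TT$.
\end{enumerate}
When they hold, $\mathcal O_{op}(\delta,T,\TT)$ does not depend on $\TT$.
\end{theorem}

\subsection{Approximate null controllability with cost and stabilizability}

\begin{definition}
System \eqref{sde} is approximately null controllable with cost over $\TT$ if for
each $\delta\in(0,1)$ there are $T>0$ and $\kappa>0$ such that every $x_0\in\R^n$
admits a control $u\in L^2_\TT(0,T;\R^m)$ with
\begin{equation}\label{anc}
\|u\|\le\kappa|x_0|,\qquad E|x(T;u,x_0)|^2\le\delta|x_0|^2 .
\end{equation}
It is stabilizable over $\TT$ if there are $F\in\R^{m\times n}$ and $M,\alpha>0$
such that the solution $x_F(\cdot;x_0)$ of \eqref{sde} with $u=Fx$ satisfies
\begin{equation}\label{stab}
E|x_F(t;x_0)|^2\le Me^{-\alpha t}|x_0|^2\qquad\mbox{for all } t\ge0,\ x_0\in\R^n.
\end{equation}
\end{definition}

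\begin{theorem}[{\cite[Theorem 3.9]{GYZ}}]\label{thm2}
The following are equivalent:
\begin{enumerate}
\item[$(i)$] System \eqref{sde} is stabilizable over every $\TT$.
\item[$(ii)$] System \eqref{sde} is approximately null controllable with cost
over every $\TT$.
\item[$(iii)$] System \eqref{sde} is approximately null controllable with cost
over some $\TT$.
\item[$(iv)$] System \eqref{bsde} is weakly observable over some $\TT$.
\end{enumerate}
\end{theorem}

\section{The proof of Theorem \ref{thm1}}\label{sec4}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
Fix $c\ge0$. It suffices to show that the validity of \eqref{obs} with this $c$
does not depend on $\TT$.

{\bf Step 1: Solve the BSDE forward.} Put $\eta=y(0)$, $Z_i(t)=e^{tA^\top}Y_i(t)$
and $K_i(t)=e^{tA^\top}C_i^\top e^{-tA^\top}$. By the product rule for
$e^{tA^\top}y(t)$, the differential equation in \eqref{bsde} is equivalent to
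\begin{equation}\label{forward}
\begin{aligned}
y(t)&=e^{-tA^\top}\Big(\eta-\sum_{i=1}^d\int_0^tK_i(s)Z_i(s)\,ds
+\sum_{i=1}^d\int_0^tZ_i(s)\,dw^i(s)\Big),\\
Y_i(t)&=e^{-tA^\top}Z_i(t).
\end{aligned}
\end{equation}
Thus every solution comes from a pair
$(\eta,Z)\in\R^n\times L^2_\TT(0,T;\R^n)^d$. Conversely, every such pair defines
through \eqref{forward} a solution, namely the one with terminal value
$y_1=y(T)$. Hence \eqref{obs} says exactly that
\[
Q_\TT(\eta,Z):=E\Big[c\int_0^T|z(t)|^2dt+\delta|y(T)|^2\Big]-|\eta|^2\ge0
\qquad\mbox{for all }(\eta,Z).
\]

{\bf Step 2: Test on step processes.} By \eqref{forward} and the It\^o isometry,
the linear map $(\eta,Z)\mapsto(y(T),z)$ is bounded, so $Q_\TT$ is continuous. By
(F2) and (F3), inequality \eqref{obs} therefore holds if and only if
$Q_\TT(\eta,Z)\ge0$ for all $\eta$ and all $Z$ of the form
\[
Z_i=\sum_{k=0}^{N-1}\varphi_{ik}\big(w(\cdot\wedge t_k)\big)
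\mathbf 1_{(t_k,t_{k+1}]},
\]
where the $\varphi_{ik}:C([0,T];\R^d)\to\R^n$ are bounded Borel functions. The
test data $(\eta,(t_k),(\varphi_{ik}))$ make no reference to $\TT$. For such $Z$,
\[
\int_0^tZ_i\,dw^i=\sum_{k=0}^{N-1}\varphi_{ik}\big(w(\cdot\wedge t_k)\big)
\big(w^i(t\wedge t_{k+1})-w^i(t\wedge t_k)\big).
\]
Inserting this in \eqref{forward} expresses $y(t)$ and $z(t)$ as Borel functions
of $(t,w)$, by the same formulas on every $\TT$. So the bracket in $Q_\TT$ equals
$\Psi(w)$, where the Borel function $\Psi\ge0$ on $C([0,T];\R^d)$ depends on the
test data but not on $\TT$. The law of $w$ is always the Wiener measure $\mu$.
Hence $Q_\TT(\eta,Z)=\int\Psi\,d\mu-|\eta|^2$ is the same number on every $\TT$,
and the theorem follows.
\end{proof}

\section{The proof of Theorem \ref{thm2}}\label{sec5}

We first divide the coefficients $(A,B,C_i,D_i)$ into two classes.

\begin{proposition}\label{alt}
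One of the following holds:
\begin{enumerate}
\item[$(a)$] There are $F$, $M$ and $\alpha$ such that \eqref{stab} holds over
every $\TT$.
\item[$(b)$] There is a unit vector $x_0\in\R^n$ such that
$E|x(T;u,x_0)|^2\ge1$ for every $\TT$, every $T>0$ and every
$u\in L^2_\TT(0,T;\R^m)$.
\end{enumerate}
\end{proposition}

\begin{proof}[{\bf Proof}]
Consider the convex cones $\{\Lambda(W):W>0\}$ and $\{S:S<0\}$ in $\Sym^n$.

{\bf Case 1: The cones meet.} Take $W>0$ with $\Lambda(W)<0$, and write it in
blocks $W_{jk}$ according to $\R^n\times\R^m$. Put $X=W_{11}$, $F=W_{21}X^{-1}$
and $R=\binom IF$. After scaling $W$ we may assume $X\ge I$. We have
\[
W=RXR^\top+\begin{pmatrix}0&0\\0&V\end{pmatrix},
\]
where $V=W_{22}-FXF^\top>0$ is the Schur complement. The image of the last matrix
under $\Lambda$ is $\sum_iD_iVD_i^\top\ge0$. So the linear map
$\mathcal L(S):=\Lambda(RSR^\top)$ on $\Sym^n$ satisfies
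\[
\mathcal L(X)\le\Lambda(W)\le-\alpha X\qquad\mbox{for some }\alpha>0.
\]
For $u=Fx$ we have $v=Rx$, and \eqref{moment} gives
$E[x_F(t)x_F(t)^\top]=e^{t\mathcal L}(x_0x_0^\top)$ over every $\TT$. Every
$S\ge0$ is a sum of matrices $x_0x_0^\top$, so $e^{t\mathcal L}$ preserves the
order for $t\ge0$. Therefore
\[
\frac d{dt}\Big(e^{\alpha t}e^{t\mathcal L}(X)\Big)
=e^{\alpha t}e^{t\mathcal L}\big(\mathcal L(X)+\alpha X\big)\le0,
\]
and $e^{t\mathcal L}(X)\le e^{-\alpha t}X$. Since $x_0x_0^\top\le|x_0|^2X$, we
obtain $E[x_F(t)x_F(t)^\top]\le e^{-\alpha t}|x_0|^2X$. Taking traces gives $(a)$
with $M=\tr X$.

{\bf Case 2: The cones are disjoint.} Then a hyperplane separates them. Passing
to the closures, which contain $0$, we get a nonzero $H\in\Sym^n$ with
\[
\tr(HS)\le0\le\tr\big(H\Lambda(W)\big)\qquad\mbox{for all } S\le0,\ W\ge0 .
\]
The left inequality gives $H\ge0$. Scale $H$ so that its largest eigenvalue is
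$1$, and let $x_0$ be a corresponding unit eigenvector. For any control, $H\le I$,
identity \eqref{moment} and the right inequality give
\[
E|x(T)|^2\ge\tr\big(H\,E[x(T)x(T)^\top]\big)\ge\tr(Hx_0x_0^\top)=1 .
\]
This is $(b)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
Fix any $\TT$. We show that stabilizability, approximate null controllability
with cost and weak observability all hold over $\TT$ in case $(a)$, and all fail
over $\TT$ in case $(b)$. As the cases do not depend on $\TT$, this proves the
theorem.

{\bf Step 1: In case $(a)$, all three properties hold.} Stabilizability is
given. For $\delta\in(0,1)$, choose $T>0$ with $Me^{-\alpha T}\le\delta$. Then
$u=Fx_F(\cdot;x_0)$ satisfies \eqref{anc} with $\kappa=1+|F|\sqrt{M/\alpha}$,
where $|F|$ is the operator norm.

Now take $\delta=1/4$. Given $y_1$, use this control for $x_0=y(0;y_1)$. By
\eqref{dual} and \eqref{anc},
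\[
|x_0|^2=E\langle x(T),y_1\rangle-E\int_0^T\langle u,z\rangle\,dt
\le\Big(\frac12\|y_1\|+\kappa\|z\|\Big)|x_0| .
\]
Hence $|y(0;y_1)|^2\le2\kappa^2\|z\|^2+\frac12\|y_1\|^2$, which is weak
observability.

{\bf Step 2: In case $(b)$, all three properties fail.} The vector $x_0$ in $(b)$
violates \eqref{anc} for every $T$ and $\delta<1$. For every $F$ it also violates
\eqref{stab} at large times. To rule out weak observability, fix $T>0$. The set
\[
\{x(T;u,x_0):u\in L^2_\TT(0,T;\R^m)\}
\]
is an affine subspace of $L^2_{\mathcal F_T}(\Omega;\R^n)$. Let $\xi$ be the point
of least norm in its closure. Then $\|\xi\|\ge1$ by $(b)$, and
$x(T;u,x_0)-\xi$ is orthogonal to $\xi$ for every $u$. So \eqref{dual} with
$y_1=\xi$ reads
\[
\|\xi\|^2=\langle x_0,y(0;\xi)\rangle+E\int_0^T\langle u(t),z(t;\xi)\rangle\,dt
\qquad\mbox{for every }u .
\]
The choice $u=0$ gives $|y(0;\xi)|\ge\|\xi\|^2\ge\|\xi\|$, and the choice
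$u=z(\cdot;\xi)$ then gives $z(\cdot;\xi)=0$. Thus \eqref{obs} for $y_1=\xi$ would
force $\|\xi\|^2\le\delta\|\xi\|^2$, which is impossible for $\delta<1$.
\end{proof}

\begin{remark}
The bound on the control in \eqref{anc} was not used to obtain a feedback. By
Proposition \ref{alt}, system \eqref{sde} is stabilizable as soon as each
$x_0\ne0$ admits some time $T$ and some control $u$ with
$E|x(T;u,x_0)|^2<|x_0|^2$.
\end{remark}

\end{document}
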